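# A short proof of convergence for multi-robot Gaussian estimation and coverage of continuous fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the server-based algorithm of Todescato, Carron, Carli, Pillonetto and Schenato (2017), in which robots cover a planar region while learning a Gaussian sensory field from noisy samples. Their main theorem says that the estimate converges in probability to the field in the space of continuous functions. We give a short, self-contained proof. It rests on one identity: the mean posterior variance at the next sampling point equals the expected product of the next measurement and the resulting correction of the estimate at that point. No kernel matrix is estimated and no visits are counted. The proof gives mean-square convergence in the sup-norm for the posterior mean of any continuous field with square-integrable supremum. It also covers the discretized algorithm and, for exact local conditional moments and under a fourth-moment condition, the gossip algorithm. Continuous Gaussian fields satisfy both moment conditions.

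## 1. Introduction

A team of robots monitoring an environment often has to learn where it is needed while it works. Think of vehicles watching a lake for pollutants. They should gather where the concentration is high, but they can find those places only by also sampling elsewhere. A controller that explores less as its map improves raises a basic question: does it still explore enough to recover the whole map?

For a known field, coverage is classically obtained by moving each robot to the centroid of its Voronoi cell (Cortés, Martínez, Karatas, & Bullo, 2004). For estimation alone, Koepernik and Pfaff (2021) study the consistency of Gaussian regression from sufficiently dense samples. For the coupled problem on a finite graph, Wei, McDonald, and Srivastava (2021, 2026) obtain regret bounds for deterministic exploration schedules, using the information gain estimates of Srinivas, Krause, Kakade, and Seeger (2012).

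Todescato et al. (2017) instead let each robot choose at random between exploration and coverage. Their main result, Proposition 2 in their paper, is the uniform convergence in probability of the estimate. Theirs is the only proof of it that we know. It builds an auxiliary trajectory, extracts its exploration times, and finds a small cell that is visited many times. It then bounds the variance in that cell through the spectrum of a kernel matrix, as in Carron, Todescato, Carli, Schenato, and Pillonetto (2015). The last step applies Chebyshev's inequality at a fixed location, so a further argument is needed to control the supremum of the error.

The proof given here has two steps. First, the corrections made to a posterior mean vanish uniformly, however the data are collected. Second, by orthogonality, these corrections bound the variance at the sampled points. A single line, Eq. (A.2), thus replaces the auxiliary trajectory, the subsequence, the counting and the matrix bound. The inequality used in the first step also controls the supremum of the error.

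The ingredients have a long history. Treating a Bayesian estimate as a martingale goes back to Doob (1949) and, in system identification, to Sternby (1977). Our first step is an elementary case of vector-valued martingale convergence (Chatterji, 1968), which we prove directly. The orthogonality is the one behind the Kalman gain (Anderson & Moore, 1979). Closest in strategy are Bect, Bachoc, and Ginsbourger (2019). They show that Gaussian posteriors converge uniformly under sequential designs, and derive the consistency of stepwise uncertainty reduction from the vanishing of the one-step gain. Our contribution is to make this passage through Eq. (A.2), which needs no analysis of the posterior update map.

Sections 2 and 3 fix the notation and the model. Section 4 states the main result, Sections 5 and 6 treat the two variants, and Section 7 concludes. Proofs are collected in the Appendix, where A.1 and A.2 form the complete proof of the main result.

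## 2. Preliminaries

### 2.1. Voronoi partitions

Let $\mathcal X\subset\mathbb R^2$ be compact and convex. Points $c=(c_1,\dots,c_N)$ of $\mathcal X$ generate the cells

$$W_i(c)=\{q\in\mathcal X:\|q-c_i\|\le\|q-c_j\|\ \text{for all } j\}.$$

The centroid of a cell $P$ under a weight $f$ is $\int_P qf(q)\,dq\big/\int_P f(q)\,dq$. We use only that the cells are compact and cover $\mathcal X$.

### 2.2. Nonparametric estimation

For a random variable $\xi$ and a random continuous function $f$ on $\mathcal X$, write

$$\|\xi\|_2=(\mathbb E\,\xi^2)^{1/2},\qquad \|f\|_\infty=\max_{x\in\mathcal X}|f(x)|,\qquad \|f\|_*=(\mathbb E\|f\|_\infty^2)^{1/2}.$$

Let $\mu$ be a random continuous function with $\|\mu\|_*<\infty$. Let $I_1,I_2,\dots$ be ordered lists of data, each extending the previous one. Denote by $\mathbb E_k$ integration with respect to the conditional law of $\mu$ given $I_k$. The estimate and the posterior variance are

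$$\hat\mu_k(x)=\mathbb E_k[\mu(x)],\qquad V_k(x)=\mathbb E_k[\mu(x)^2]-\hat\mu_k(x)^2.\tag{1}$$

Both are continuous in $x$, by dominated convergence. Define the *error* and the *correction* by

$$e_k=\mu-\hat\mu_k,\qquad d_k=\hat\mu_{k+1}-\hat\mu_k=e_k-e_{k+1}.$$

Given $I_k$, the variable $e_k(x)$ has mean zero and variance $V_k(x)$. This remains true when $x$ is a function of $I_k$.

The following fact holds for any sampling rule and any compact $\mathcal X$, convex or not.

**Proposition 1 (From points to the sup-norm).** *Let $\mu$ be continuous with $\|\mu\|_*<\infty$. Then:*

*(i) $\|d_k\|_*\to0$;*

*(ii) if $\mathbb E V_k(z)\to0$ for every $z\in\mathcal X$, then $\|e_k\|_*\to0$.*

## 3. Problem formulation

There are $N$ robots, with a fixed initial configuration. At step $k$, robot $i$ is at $x_{i,k}\in\mathcal X$ and measures

$$y_{i,k}=\mu(x_{i,k})+\nu_{i,k}.$$

Its next move is randomized by a variable $U_{i,k}$, uniform on $[0,1]$, and a function $F$. We assume the following.

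* **(H1)** The field $\mu$ has continuous paths and $\|\mu\|_*<\infty$.
* **(H2)** The noises have mean zero and variance $\sigma^2<\infty$. The field, the noises and the $U_{i,k}$ are mutually independent.
* **(H3)** The function $F:[0,\infty)\to[0,1]$ is nondecreasing, and $F(M)>0$ for $M>0$.

Ties and degenerate centroids are resolved by any fixed measurable rule with values in $\mathcal X$. A maximum over the empty set is zero, and a robot with no point to explore takes a coverage step.

The *Gaussian model* of Todescato et al. (2017) is a special case. There $\mu$ is a zero-mean Gaussian field with a continuous radial kernel $K$, and the noises are Gaussian. Their $F$ is continuous and strictly increasing on the range of the variance, and we extend it by a constant.

Continuity of the paths is implicit in their statement, which asserts convergence in the space of continuous functions. It is also necessary for that statement, since a subsequence of the continuous estimates must converge uniformly to $\mu$ almost surely. For a continuous Gaussian field the moment condition in (H1) is automatic, as we check in A.2.

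## 4. Server-based algorithm

In the server-based (SB) algorithm, $I_k$ lists all pairs $(x_{i,t},y_{i,t})$ with $i\le N$ and $t\le k$.

> **Algorithm 1 (SB; Todescato et al., 2017).** Starting from given points $\hat c_0$, repeat for $k=1,2,\dots$
>
> 1. Collect the measurements, and compute $\hat\mu_k$ and $V_k$.
> 2. Set $P_{i,k}=W_i(\hat c_{k-1})$, and let $\hat c_{i,k}$ be its centroid under $\hat\mu_k$.
> 3. Set $M_{i,k}=\max_{P_{i,k}}V_k$.
> 4. If $U_{i,k}<F(M_{i,k})$, let $x_{i,k+1}$ maximize $V_k$ on $P_{i,k}$ (*exploration*). Otherwise let $x_{i,k+1}=\hat c_{i,k}$ (*coverage*).

Given the $U_{i,k}$, each location is a function of earlier measurements, so the likelihood of $\mu$ is the same as for fixed locations. In the Gaussian model, (1) therefore reduces to the usual formulas

$$\hat\mu_k(x)=\kappa(x)^\top(\bar K+\sigma^2\mathbb I)^{-1}\mathbf y,\qquad V_k(x)=K(x,x)-\kappa(x)^\top(\bar K+\sigma^2\mathbb I)^{-1}\kappa(x).\tag{2}$$

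Here $\mathbf y$ collects the measurements, $\bar K$ is the kernel matrix of their locations, and $\kappa(x)$ holds the kernel values between those locations and $x$. The proofs do not use (2).

**Proposition 2 (Uniform convergence for SB).** *Under (H1)–(H3), and in particular in the Gaussian model with continuous paths, the SB algorithm satisfies*

$$\mathbb E\|V_k\|_\infty\to0\qquad\text{and}\qquad\mathbb E\|\hat\mu_k-\mu\|_\infty^2\to0.$$

*Consequently, $\hat\mu_k\to\mu$ in probability in the sup-norm.*

The last assertion is the theorem of Todescato et al. (2017). Note that the kernel need not be radial, and $F$ need not be continuous or strictly increasing.

## 5. Server-based discretized algorithm

The SB-grid algorithm of the same paper confines the targets to a finite set $G\subset\mathcal X$. An exploring robot moves to a maximizer of $V_k$ on $P_{i,k}\cap G$, and a covering robot moves to a point of $G$ nearest to its centroid. The next statement contains Proposition 4 of that paper.

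**Proposition 3 (Convergence on the grid).** *Assume (H2) and (H3). Let $\mu$ satisfy (H1), or be a zero-mean Gaussian field with a continuous kernel. Then the SB-grid algorithm satisfies*

$$\mathbb E\max_{z\in G}|\hat\mu_k(z)-\mu(z)|^2\to0.$$

## 6. Distributed gossip algorithm

In the distributed gossip (DG) algorithm, robot $i$ keeps only the list $I_{i,k}$ of its own first $k$ locations and measurements. As in Algorithm 3 of Todescato et al. (2017), it uses

$$\hat\mu_{i,k}(x)=\mathbb E[\mu(x)\mid I_{i,k}],\qquad V_{i,k}(x)=\operatorname{Var}[\mu(x)\mid I_{i,k}].\tag{3}$$

At its $k$th local step it holds a compact region $P_{i,k}$. It computes the centroid of this region and carries out steps 3 and 4 of Algorithm 1 using (3). Regions change when two neighbors exchange centroids and split the union of their regions along the bisector (Bullo, Carli, & Frasca, 2012). The clocks and the communication schedule are independent of the variables in (H2).

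**Proposition 4 (Uniform convergence for DG).** *Assume (H1)–(H3) and $\mathbb E\|\mu\|_\infty^4<\infty$, as holds in the Gaussian model with continuous paths. Then the DG algorithm with the conditional moments (3) satisfies*

$$\max_{i\le N}\ \max_{x\in P_{i,k}}|\hat\mu_{i,k}(x)-\mu(x)|\to0\quad\text{in probability}.$$

This gives Proposition 6 of Todescato et al. (2017) without its hypothesis $\sum_kF(\sigma^2/k)=\infty$, which excludes, for example, $F(M)=M^2$.

One distinction matters here. Through gossip, the locations of a robot depend on measurements that it has not seen. Hence (3) need not agree with the formulas (2) applied to local data, and we make no claim for an implementation that makes this substitution. The issue does not arise in Sections 4 and 5.

## 7. Conclusions

For continuous fields, convergence of the server-based estimate follows from two facts: the corrections of a posterior mean vanish, and they bound the variance at the sampled points. Gaussianity serves only to compute the estimate and to ensure a finite moment. As in the original theorem, the field is assumed to be drawn from the prior used by the robots, and no rate of convergence is asserted.

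## Appendix

### A.1. Proof of Proposition 1

For $r>0$ let $\omega_r=\max\{|\mu(a)-\mu(b)|:\|a-b\|\le r\}$. Since $\mu$ is uniformly continuous and $\omega_r\le2\|\mu\|_\infty$, dominated convergence gives $\|\omega_r\|_2\to0$ as $r\to0$.

Over a distance of at most $r$, the function $\hat\mu_k$ varies by at most $\mathbb E_k\omega_r$, and $\|\mathbb E_k\omega_r\|_2\le\|\omega_r\|_2$. Choose a finite set $Z\subset\mathcal X$ such that every point of $\mathcal X$ is within $r$ of $Z$. Then, for both $f=e_k$ and $f=d_k$,

$$\|f\|_*\le\sum_{z\in Z}\|f(z)\|_2+2\|\omega_r\|_2.\tag{A.1}$$

Letting $k\to\infty$ and then $r\to0$, we see that it suffices to prove each claim at a fixed point $z$. For (ii), $\|e_k(z)\|_2^2=\mathbb EV_k(z)\to0$ by hypothesis. For (i), $d_k(z)$ is orthogonal to $e_{k+1}(z)$, so

$$\|d_k(z)\|_2^2=\|e_k(z)\|_2^2-\|e_{k+1}(z)\|_2^2.$$

These terms telescope to a finite sum and hence tend to zero. ∎

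### A.2. Proof of Proposition 2

Fix a robot $i$. Write $M=M_{i,k}$ and $x=x_{i,k+1}$, and let $y=\mu(x)+\nu$ be its measurement at $x$. Then

$$\mathbb E[MF(M)]\overset{(a)}{\le}\mathbb E[V_k(x)]\overset{(b)}{=}\mathbb E[e_k(x)\,y]\overset{(c)}{=}\mathbb E[d_k(x)\,y]\overset{(d)}{\le}(\|\mu\|_*+\sigma)\,\|d_k\|_*.\tag{A.2}$$

The products are integrable by (H1) and (H2), and the four steps are justified as follows.

* **(a)** Given $I_k$, the robot explores with probability $F(M)$, and then $V_k(x)=M$. Otherwise $V_k(x)\ge0$.
* **(b)** The point $x$ is a function of $I_k$ and $U_{i,k}$, and $U_{i,k}$ is independent of $(\mu,I_k)$. Thus $\mathbb E[e_k(x)\mu(x)\mid I_k,U_{i,k}]=V_k(x)$. The noise $\nu$ is centered and independent of $e_k(x)$.
* **(c)** The list $I_{k+1}$ contains $x$ and $y$, and given this list $e_k(x)-d_k(x)=e_{k+1}(x)$ has mean zero.
* **(d)** This is the Cauchy–Schwarz inequality.

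By Proposition 1(i), the right side of (A.2) tends to zero. By (H3), for every $\varepsilon>0$,

$$M\le\varepsilon+\frac{MF(M)}{F(\varepsilon)},\tag{A.3}$$

so $\mathbb EM_{i,k}\to0$. Since the cells cover $\mathcal X$, we get $\mathbb E\|V_k\|_\infty\le\sum_i\mathbb EM_{i,k}\to0$. Proposition 1(ii) now gives $\|e_k\|_*\to0$, and Markov's inequality gives convergence in probability.

It remains to check that a continuous zero-mean Gaussian field satisfies (H1). This is classical, and we recall the argument of Fernique (1970). Let $q(t)=\mathbb P[\|\mu\|_\infty>t]$, and let $\mu'$ be an independent copy of $\mu$. The fields $(\mu\pm\mu')/\sqrt2$ are again two independent copies of $\mu$. Both have norm above $t$ when $\|\mu\|_\infty>3t$ and $\|\mu'\|_\infty\le t$, so

$$q(3t)\,(1-q(t))\le q(t)^2.$$

Since $q(t)\to0$, we have $q(3t)\le q(t)/100$ for large $t$. Hence $\sum_n81^nq(3^n)<\infty$, which even gives $\mathbb E\|\mu\|_\infty^4<\infty$. ∎

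### A.3. Proof of Proposition 3

All targets lie in $G$, so we may restrict $\mu$ to $G$ and take sup-norms there. On this finite set, (H1) holds under either hypothesis.

Let $M'=\max_{P_{i,k}\cap G}V_k$. Robot $i$ explores with conditional probability $F(M_{i,k})\ge F(M')$, and then $V_k(x_{i,k+1})=M'$. Thus (A.2) and (A.3) hold with $M'$ in place of $M$, and $\mathbb EM'\to0$. The sets $P_{i,k}\cap G$ cover $G$, so Proposition 1(ii) applies on $G$. ∎

### A.4. Proof of Proposition 4

It suffices to treat one robot, so we drop the index $i$ and use the notation of A.1 and A.2 for its own data. Step (b) may now fail, because $x$ can carry information about $\mu$. We therefore condition one step later.

The variable $e_{k+1}(x)+\nu=y-\hat\mu_{k+1}(x)$ is a function of $I_{k+1}$, so it is orthogonal to $e_{k+1}(x)$. Moreover, $\nu$ is still independent of $e_k(x)$. Hence

$$\mathbb EV_{k+1}(x)=\mathbb E[e_{k+1}(x)^2]=-\mathbb E[e_{k+1}(x)\nu]=\mathbb E[d_k(x)\nu]\le\sigma\|d_k\|_*\to0.$$

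Next,

$$V_{k+1}-V_k=\big(\mathbb E_{k+1}[\mu^2]-\mathbb E_k[\mu^2]\big)-d_k\,(\hat\mu_{k+1}+\hat\mu_k).$$

Apply Proposition 1(i) to $\mu^2$ and to $\mu$, and use Cauchy–Schwarz with $\|\hat\mu_k\|_*\le\|\mu\|_*$. This gives $\mathbb E\|V_{k+1}-V_k\|_\infty\to0$, so $\mathbb EV_k(x)\to0$. Step (a) remains valid if we condition on $(I_k,P_k)$, and (A.3) yields $\mathbb EM_k\to0$.

Finally, we localize (A.1) to the moving region $P_k$. Fix $r,\delta>0$, a dense sequence in $\mathcal X$, and a cover of $\mathcal X$ by open balls $B_1,\dots,B_n$ of diameter $r$, with $n$ depending only on $r$. If the relatively open set $B_j\cap\{V_k<\delta\}$ is nonempty, let $z_j$ be the first term of the sequence in it, and put $\xi_j=e_k(z_j)$. Otherwise put $\xi_j=0$. These choices of points depend only on $I_k$, so $\mathbb E\xi_j^2\le\delta$.

On the event $M_k<\delta$ we have $P_k\subset\{V_k<\delta\}$, and therefore

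$$\max_{P_k}|e_k|\le\sum_{j=1}^n|\xi_j|+\omega_r+\mathbb E_k\omega_r.$$

By Markov's inequality, for every $\varepsilon>0$,

$$\mathbb P\Big[\max_{P_k}|e_k|>\varepsilon\Big]\le\frac{\mathbb EM_k}{\delta}+\frac{n\sqrt\delta+2\|\omega_r\|_2}{\varepsilon}.$$

Let $k\to\infty$, then $\delta\to0$, and then $r\to0$. ∎

## References

Anderson, B. D. O., & Moore, J. B. (1979). *Optimal filtering*. Prentice-Hall.

Bect, J., Bachoc, F., & Ginsbourger, D. (2019). A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli, 25*(4A), 2883–2919.

Bullo, F., Carli, R., & Frasca, P. (2012). Gossip coverage control for robotic networks: Dynamical systems on the space of partitions. *SIAM Journal on Control and Optimization, 50*(1), 419–447.

Carron, A., Todescato, M., Carli, R., Schenato, L., & Pillonetto, G. (2015). Multi-agents adaptive estimation and coverage control using Gaussian regression. In *European Control Conference*. arXiv:1407.5807.

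Chatterji, S. D. (1968). Martingale convergence and the Radon–Nikodym theorem in Banach spaces. *Mathematica Scandinavica, 22*, 21–41.

Cortés, J., Martínez, S., Karatas, T., & Bullo, F. (2004). Coverage control for mobile sensing networks. *IEEE Transactions on Robotics and Automation, 20*(2), 243–255.

Doob, J. L. (1949). Application of the theory of martingales. In *Le calcul des probabilités et ses applications* (pp. 23–27). CNRS.

Fernique, X. (1970). Intégrabilité des vecteurs gaussiens. *Comptes Rendus de l'Académie des Sciences de Paris, Série A, 270*, 1698–1699.

Koepernik, P., & Pfaff, F. (2021). Consistency of Gaussian process regression in metric spaces. *Journal of Machine Learning Research, 22*(244), 1–27.

Srinivas, N., Krause, A., Kakade, S. M., & Seeger, M. (2012). Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory, 58*(5), 3250–3265.

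Sternby, J. (1977). On consistency for the method of least squares using martingale theory. *IEEE Transactions on Automatic Control, 22*(3), 346–352.

Todescato, M., Carron, A., Carli, R., Pillonetto, G., & Schenato, L. (2017). Multi-robots Gaussian estimation and coverage control: From client–server to peer-to-peer architectures. *Automatica, 80*, 284–294.

Wei, L., McDonald, A., & Srivastava, V. (2021). Multi-robot Gaussian process estimation and coverage: A deterministic sequencing algorithm and regret analysis. In *IEEE International Conference on Robotics and Automation*. arXiv:2101.04306.

Wei, L., McDonald, A., & Srivastava, V. (2026). Multi-robot multitask Gaussian process estimation and coverage. arXiv:2603.11264.
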